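# Energy-based GANs with Finite Auto-encoders: the Critical Margin Is the Manifold Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao, Mathieu and LeCun proved that the generator of an energy-based GAN (EBGAN) reproduces the data distribution at every Nash equilibrium, provided that both players have infinite capacity. This does not cover the discriminator they proposed, a finite auto-encoder with a bottleneck. We find the critical margin for that model, allowing mixed strategies. Let $w_k(K)$ be the smallest worst-case error with which a continuous auto-encoder of code size $k$ can reconstruct the data set $K$. If the margin exceeds $w_k(K)$, there is one finite ReLU architecture with code size $k$ and bounded weights that works for all distributions on $K$: equilibria exist, all of them recover the data exactly, and approximate equilibria obey a linear error bound. If the margin is below $w_k(K)$, every such architecture has an incorrect equilibrium for some distribution on $K$. For the pixel cube $[-1,1]^d$ the threshold is $\sqrt{d-k}$, and $O(d)$ units suffice at any fixed factor above it.

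## 1 Introduction

### 1.1 Auto-encoders and manifold width

Samples lie in $X=[-1,1]^d$, and the data lie in a non-empty compact set $K\subseteq X$. An auto-encoder with *code size* $k\ge1$ is a pair of continuous maps $Enc:X\to\mathbb R^k$ and $Dec:\mathbb R^k\to\mathbb R^d$. Its *energy* is the Euclidean reconstruction error
$$D(x)=\|Dec(Enc(x))-x\|.$$
The *manifold width* of DeVore et al. (1989) is
$$w_k(K)=\inf_{Enc,\,Dec}\ \max_{x\in K}D(x).$$

### 1.2 Energy-based Generative Adversarial Networks

The EBGAN of Zhao et al. (2017) is a variant of the GAN (Goodfellow et al., 2014). Its discriminator lowers the energy of the data and raises that of generated samples, up to a margin $m>0$. Its generator seeks low energy. Theorem 1 of Zhao et al. states that a Nash equilibrium has $p_G=p_{data}$ and discriminator loss $m$.

Their proof lets the discriminator choose its value freely at each point. An auto-encoder cannot do this. Its energy must reach $w_k(K)$ somewhere on $K$, and a ReLU auto-encoder with $k<d$ cannot even have constant energy on an open set. Zhao et al. also observe that small margins cause mode dropping, although their theorem holds for every margin.

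### 1.3 EBGANs of finite capacity

This paper carries the theorem over to finite auto-encoders. It contributes:

- A proof that exact recovery holds at finite capacity whenever $m>w_k(K)$, together with existence of equilibria and a linear bound for approximate equilibria. No densities are assumed.
- A matching converse: for $m<w_k(K)$ the theorem fails for every finite architecture with code size $k$ and bounded weights.
- Explicit small networks, including one with $O(d)$ units for the cube.

The main tool is that a random finite auto-encoder can have a prescribed ReLU network as its *exact* mean energy on $K$, without enlarging the code.

## 2 The finite EBGAN model

A *network* is a feedforward ReLU network with an affine output layer. A *bounded family* is a set of networks with common bounds on their size and weights. For auto-encoders we require this of both encoders and decoders.

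An *architecture* is the set of all auto-encoders with given layer sizes and a given weight bound. Every bounded family with code size $k$ lies in an architecture with code size $k$: pad with zero weights and with the identity $y=[y]^+-[-y]^+$. Boundedness is preserved by finite unions and by a fixed number of compositions, maxima, minima and linear combinations with bounded coefficients.

### 2.1 Objective functional

Write $P=p_{data}$, a probability measure on $K$, and $Q=p_G$, a probability measure on $X$. Let $Pf=\int f\,dP$. The expected losses of the discriminator and the generator are
$$V(Q,D)=PD+Q[m-D]^+,\qquad U(Q,D)=QD.$$

The discriminator chooses from a class $\mathcal D$ of non-negative measurable energies. The generator chooses from any class of maps into $X$ that contains the constant maps, so it too may have finite capacity.

Both players may randomize, and pure strategies are a special case. Thus $Q$ ranges over all probability measures on $X$. For a mixed discriminator $\nu$, we average both losses over $D\sim\nu$ and write $\bar D=\mathbb E_\nu D$.

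A pair $(Q,\nu)$ is an *$\varepsilon$-equilibrium* if, for some $\varepsilon_D,\varepsilon_G\ge0$ with sum $\varepsilon$,
$$V(Q,\nu)\le V(Q,D)+\varepsilon_D\quad\forall D\in\mathcal D,\tag{1}$$
$$U(Q,\nu)\le U(Q',\nu)+\varepsilon_G\quad\forall Q'.\tag{2}$$
A *Nash equilibrium* is a $0$-equilibrium.

For a family $\mathcal F$ of test functions, put $d_{\mathcal F}(P,Q)=\sup_{\varphi\in\mathcal F}|P\varphi-Q\varphi|$. The single neurons
$$\mathcal F_1=\{x\mapsto[v\cdot x+c]^+:\ \|v\|_1+|c|\le1\}$$
already make this a metric. Indeed, by homogeneity their expectations determine the law of every $v\cdot x$, and hence the measure.

### 2.2 Optimality of the solution

**Theorem 1.** *Let $w_k(K)<R<m$, and let $\mathcal F$ be a bounded family of networks $X\to[0,1]$. There is an architecture $\mathcal A$ with code size $k$ such that the following hold for every class $\mathcal D\supseteq\mathcal A$ and every $P$ on $K$.*

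*(a) A Nash equilibrium exists, and every Nash equilibrium has $Q=P$ and $V=m$.*

*(b) Every $\varepsilon$-equilibrium satisfies*
$$d_{\mathcal F}(P,Q)\le\frac{\varepsilon}{m-R},\qquad |V(Q,\nu)-m|\le\varepsilon.$$

Since $w_d(K)=0$, taking $k=d$ and letting $\mathcal D$ contain all energies gives the theorem of Zhao et al. for samples in $X$.

Say that a mixed discriminator *realizes* a function $t$ if $D\le m$ on $K$ almost surely, and
$$\mathbb E\min(D(x),m)\ge t(x)\quad\text{on }X,\quad\text{with equality on }K.$$
A mixture of such strategies realizes the corresponding average of functions. The following proposition is proved in Appendix A.

**Proposition 1.** *Let $w_k(K)<R_1<R_2<m$, and let $\mathcal T$ be a bounded family of networks $X\to[R_1,R_2]$. There is one architecture with code size $k$ in which every $t\in\mathcal T$ is realized.*

*Proof of Theorem 1.* Enlarge $\mathcal F$ so that it contains $\mathcal F_1$ and is closed under $\varphi\mapsto1-\varphi$. Put $b=m-R$ and choose $a$ with $w_k(K)<a<a+b<m$. Proposition 1 gives $\mathcal A$ and, for each $\varphi\in\mathcal F$, a strategy $\nu_\varphi$ on $\mathcal A$ that realizes $a+b\varphi$. The rest of the proof uses only this property.

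Let $(Q,\nu)$ be an $\varepsilon$-equilibrium. By (1), $P\bar D$ is finite. Following Zhao et al., take $Q'=P$ in (2). This gives $Q\bar D\le P\bar D+\varepsilon_G$, so
$$V(Q,\nu)\ge P\bar D+m-Q\bar D\ge m-\varepsilon_G.\tag{3}$$
Next, average (1) over $\nu_\varphi$. Since $[m-D]^+=m-\min(D,m)$,
$$V(Q,\nu)\le m+b(P\varphi-Q\varphi)+\varepsilon_D.\tag{4}$$
With $\varphi=0$, these inequalities give $|V-m|\le\varepsilon$. For general $\varphi$ they give $b(Q\varphi-P\varphi)\le\varepsilon$. Applying this also to $1-\varphi$ proves (b). When $\varepsilon=0$, we obtain $Q=P$ and $V=m$.

For existence, consider $(P,\nu_0)$. The mean energy of $\nu_0$ equals $a$ on $K$ and is at least $a$ on $X$, so $P$ is a best response. For every $D$,
$$V(P,D)=m+P[D-m]^+.\tag{5}$$
Thus $\nu_0$, whose loss is $m$, is also a best response. ∎

The bound $w_k(K)$ on the margin cannot be lowered. To state this, fix a probability measure $\pi$ with support $K$. We say that a property holds for *generic data* if it holds for $P=p\pi/\int p\,d\pi$ for all $p$ in a dense $G_\delta$ subset of the positive functions in $C(K)$.

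**Theorem 2.** *Let $m<w_k(K)$, and let $\mathcal D$ be any architecture with code size $k$. Nash equilibria exist for every $P$, and for some $P$ on $K$ there is one with $Q\ne P$. If $K$ has non-empty interior in $\mathbb R^d$, then for generic data every Nash equilibrium has $Q\neq P$.*

*Proof.* The argument is given in Appendix A. ∎

Mixed discriminators are needed for existence in Theorem 1. A ReLU encoder is affine on some ball inside any given open set. If $k<d$, it is constant on a segment in that ball, and $D^2$ is strictly convex along this segment. Hence
$$\text{for }k<d,\text{ no ReLU auto-encoder has constant energy on a non-empty open set.}\tag{6}$$
A pure discriminator in equilibrium with $Q=P$ would have to be constant on the support of $P$.

### 2.3 Using small auto-encoders

Proposition 1 relies on compactness and gives no size bound. In two cases the construction is explicit. We allow skip connections when counting units.

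**Theorem 3.** *Let $0\le R<m$ and $\Delta=\sqrt{m/(m-R)}$. In each case below, the conclusions of Theorem 1 hold for a bounded family $\mathcal A$ with code size $k$, with the distance bound $d_{\mathcal F_1}(P,Q)\le16\varepsilon/(m-R)$.*

*(a) If a ReLU auto-encoder with $N$ units and code size $k-1$ has energy at most $R$ on $K$, then $O(N+d^{3/2}\Delta)$ units suffice.*

*(b) If $k<d$ and $R=\sqrt{d-k}$, then $O(d\Delta)$ units and a linear decoder suffice, for every $K\subseteq X$.*

*Proof.* Let $T$ be the random network of Lemma 1 in Appendix A, with $r_0=R$ and $r_1=m$. The quantity $H$ in that lemma satisfies $m/H\le\Delta$. Let $\varphi\in\mathcal F_1$.

For (a), fix a unit vector $e$ and write $Dec(Enc(x))-x=\alpha(x)e+y(x)$ with $y(x)\perp e$. Take $n=d$ and $B=m$ in the lemma. Append the coordinate $T(y(x),\varphi(x))-\alpha(x)$ to the code, and decode $(z,\tau)$ as $Dec(z)+\tau e$.

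For (b), take $y(x)=(x_{k+1},\dots,x_d)$, $n=d-k$ and $B=1$. Use the code
$$\big(x_1+T(y(x),\varphi(x)),\,x_2,\dots,x_k\big)$$
and decode by appending zeros.

In both cases the energy is $\sqrt{T^2+\|y\|^2}$. By Lemma 1 it realizes $a+b\varphi$, with constants $a$ and $b\ge(m-R)/16$ that do not depend on $\varphi$. The proof of Theorem 1 now applies. The unit counts follow from the lemma, using $\sqrt n\le m$ in (b). ∎

### 2.4 Repelling regularizer

Zhao et al. also add a pulling-away term, with weight $\lambda$, to the generator loss. That term takes values in $[0,1]$. A Nash equilibrium of the regularized game is therefore a $\lambda$-equilibrium of the game above, and Theorem 1 gives $d_{\mathcal F}(P,Q)\le\lambda/(m-R)$.

## 3 Related work

The later analyses of the EBGAN loss known to us keep the discriminator unrestricted. Arjovsky et al. (2017) show that an optimal discriminator makes the generator minimize total variation. Dai et al. (2017) study the optimal energy. Wang et al. (2017) adapt the margin during training and analyze convergence at infinite capacity.

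The closest results at finite capacity are those of Liu et al. (2017) and Zhang et al. (2018). The latter prove that a test class closed under negation separates distributions if its span is dense, so a single neuron suffices. We use this idea through $\mathcal F_1$. Their criterion does not settle our game, because auto-encoder energies are not closed under negation or rescaling, and the hinge clips them. Arora et al. (2017) use mixed strategies to obtain equilibria of finite GANs, and Farnia & Ozdaglar (2020) show that pure equilibria can fail to exist. None of these works relates the margin to the bottleneck.

Batson et al. (2021) and Kvalheim & Sontag (2024) study topological obstructions to reconstruction. The latter confine the error to a set of small measure, an idea that reappears in Lemma 4. Shifting a grid at random to make the rounding error independent of the input is classical dithering (Schuchman, 1964). Lemma 1 adapts it to the square and the square root. Exact representation in expectation also occurs for dropout networks (Manita et al., 2020).

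## 4 Examples

### 4.1 The pixel cube

For $1\le k<d$ we have $w_k(X)=\sqrt{d-k}$. This is a classical width computation (cf. Stesin, 1975), which we recall. Keeping $k$ coordinates gives the upper bound.

For the lower bound, the $k$-skeleton of the cube is $(k-1)$-connected. An odd map from $S^k$ into it can thus be built one dimension at a time, by extending over a hemisphere and reflecting. By the Borsuk–Ulam theorem, every encoder has $Enc(x)=Enc(-x)$ at some point $x$ of the skeleton. Then $D(x)+D(-x)\ge2\|x\|\ge2\sqrt{d-k}$.

The critical margin is therefore $\sqrt{d-k}$. At $m=(1+\delta)\sqrt{d-k}$ with $0<\delta\le1$, Theorem 3 needs only $O(d/\sqrt\delta)$ units.

### 4.2 Data on a manifold

If $K$ embeds topologically in $\mathbb R^k$, Tietze's extension theorem gives $w_k(K)=0$. By Whitney's embedding theorem, this covers compact smooth $n$-manifolds with $k\ge2n$. For such data every positive margin admits a finite architecture with exact recovery, even though the generator is free to leave the manifold.

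## 5 Outlook

The manifold width of the data set separates the margins at which the EBGAN theorem survives at finite capacity from those at which it fails. We leave open the boundary case $m=w_k(K)$ and the smallest network size in Theorem 1. Theorem 2 rules out exact recovery without bounding the error; Appendix B gives such a bound under a stronger hypothesis. Whether gradient training reaches these equilibria is a separate question.

## A Appendix: Technical points of sections 2.2 and 2.3

We write $\operatorname{clip}(s)=\min([s]^+,1)$. We use freely that networks approximate continuous maps uniformly on compact sets. Neighborhoods are taken relative to $X$.

**Lemma 1.** *Let $0\le r_0<r_1$, $H=\sqrt{r_1^2-r_0^2}$, $n\ge1$ and $B>0$. There are a random network $T:\mathbb R^n\times[0,1]\to[0,\infty)$ and a random function $\rho:\mathbb R^n\times[0,1]\to[r_0,r_1]$ with the following properties.*

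*(i) $\sqrt{T(y,s)^2+\|y\|^2}\ge\rho(y,s)$, with equality if $\|y\|\le r_0$ and $\|y\|_\infty\le B$.*

*(ii) $\mathbb E\rho(y,s)=a+bs$ for constants $a$ and $b\ge(r_1-r_0)/16$.*

*(iii) $T$ lies in a bounded family with $O(n+(r_1+n^{3/2}B)/H)$ units.*

*Proof.* Let $\omega_0,\dots,\omega_n$ be uniform on $[0,1]$ and $\xi$ uniform on $[-1,1]$, all independent.

*The square.* Put $h=H/\sqrt n$ and $\Lambda_i=h(\mathbb Z+\omega_i)$ for $1\le i\le n$. The variable $Z(y)=\sum_i\operatorname{dist}(y_i,\Lambda_i)^2$ lies in $[0,H^2/4]$, and its law does not depend on $y$. Define
$$q(y)=\sum_{i=1}^n\max\{2\tau y_i-\tau^2:\ \tau\in\Lambda_i,\ |\tau|\le B+h\}.$$
Since $2\tau y_i-\tau^2=y_i^2-(y_i-\tau)^2$,
$$q(y)\le\|y\|^2-Z(y),\quad\text{with equality if }\|y\|_\infty\le B.\tag{7}$$

*The square root.* Let $\Lambda_0=H(\mathbb Z+\omega_0)\cap(0,\infty)$. For $v>0$ put
$$Y(v)=\min_{\tau\in\Lambda_0}\frac{|\tau^2-v|}{2\tau}.$$
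For $\tau>0$ and $\zeta\ge0$, the inequality $|\tau^2-v|\le2\tau\zeta$ is equivalent to
$$\sqrt{v+\zeta^2}-\zeta\le\tau\le\sqrt{v+\zeta^2}+\zeta.\tag{8}$$
This interval lies in $(0,\infty)$ and has length $2\zeta$, whatever $v$ is. Hence $Y(v)\le H/2$ always, and $Y(v)$ is uniform on $[0,H/2]$. Define
$$S(v)=\min\Big\{\frac{v+\tau^2}{2\tau}:\ \tau\in\Lambda_0,\ H/5\le\tau\le2r_1\Big\}.$$
The identity $\big(\frac{v+\tau^2}{2\tau}\big)^2=v+\big(\frac{\tau^2-v}{2\tau}\big)^2$ gives
$$S(v)^2\ge v+Y(v)^2,\quad\text{with equality if }H^2/4\le v\le r_1^2-H^2/4.\tag{9}$$
For the equality case, (8) with $\zeta=H/2$ places the minimizer defining $Y(v)$ in $[(\sqrt2-1)H/2,\ r_1+H/2]$, which lies in $[H/5,2r_1]$.

*The construction.* Set
$$\ell=r_0^2+\big(1+\operatorname{clip}(s-\xi)\big)H^2/4,\qquad v=\max\big(\ell-q(y),\,H^2/4\big),$$
$$T=S(v),\qquad\rho=\sqrt{\ell+Z(y)+Y(v)^2}.$$
Then $r_0^2\le\rho^2\le r_0^2+H^2=r_1^2$. By (9) and (7),
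$$T^2+\|y\|^2\ge\ell-q(y)+Y(v)^2+\|y\|^2\ge\rho^2.$$
If $\|y\|\le r_0$ and $\|y\|_\infty\le B$, then $\ell-q(y)=\ell-\|y\|^2+Z(y)$ lies in $[H^2/4,\,r_1^2-H^2/4]$. Both inequalities are then equalities, which proves (i).

The variable $v$ does not involve $\omega_0$. Hence $\xi$, $Z(y)$ and $Y(v)$ are independent, and their laws do not depend on $(y,s)$. Put
$$\Psi(\sigma)=\mathbb E\sqrt{r_0^2+(1+\sigma)H^2/4+Z+Y^2}.$$
Integrating over $\xi$ gives
$$\mathbb E\rho=\frac12\Big((1-s)\Psi(0)+\int_0^1\Psi(\sigma)\,d\sigma+s\Psi(1)\Big).$$
This is affine in $s$, with slope $(\Psi(1)-\Psi(0))/2\ge H^2/(16r_1)\ge(r_1-r_0)/16$. This proves (ii).

For (iii), a maximum or minimum of $J$ numbers takes $O(J)$ units. The grids used in $q$ and $S$ have $O(n+nB/h+r_1/H)$ points in total, and all coefficients are bounded independently of the random choices. ∎

For Lemmas 2–5, fix $R_0$ with $w_k(K)<R_0<m$. The next lemma supplies a decoder $F$ and a base encoder $E_0$. We call a code $z$ *safe* on an open set $O$ if
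$$\|F(z')-x\|<m\quad\text{for all }x\in O\cap K\text{ and all }z'\text{ on the segment }[E_0(x),z].$$

**Lemma 2.** *There are a network $F:\mathbb R^k\to\mathbb R^d$ and a continuous $E_0:X\to\mathbb R^k$, with $\|F(E_0(x))-x\|<R_0$ on $K$, that have the following property. For every $x_0\in X$ and $r\in(R_0,m)$ there is a segment $[z_0,z_1]$ with*
$$\|F(z_0)-x_0\|<R_0,\qquad\max_{z\in[z_0,z_1]}\|F(z)-x_0\|=\|F(z_1)-x_0\|=r,$$
*and each point of this segment is safe on some neighborhood of $x_0$.*

*Proof.* Take a continuous auto-encoder $(E_0,F)$ with energy below $R_0$ on $K$. Choose finitely many codes outside the compact set $E_0(K)$. By Tietze's theorem we may redefine $F$ off $E_0(K)$ so that these codes decode to an $R_0/2$-net of $X$ and to one point at distance more than $m$ from $X$. Call the last code $z_\infty$.

Replace $F$ by a close enough network. The energy stays below $R_0$ on $K$, every point of $X$ is at distance less than $R_0$ from a decoded point, and $F(z_\infty)$ stays at distance more than $m$ from $X$.

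If $x_0\in K$, put $z_0=E_0(x_0)$. Otherwise take any $z_0$ with $\|F(z_0)-x_0\|<R_0$. Move from $z_0$ toward $z_\infty$, and let $z_1$ be the first code whose decoded point is at distance $r$ from $x_0$.

Let $z\in[z_0,z_1]$. If $x_0\notin K$, then $z$ is safe on $X\setminus K$. If $x_0\in K$, the continuous function
$$x\mapsto\max_{0\le\tau\le1}\|F((1-\tau)E_0(x)+\tau z)-x\|$$
is at most $r$ at $x_0$, so it is below $m$ nearby. ∎

All auto-encoders in the proof of Proposition 1 use this decoder. Write $D_E(x)=\|F(E(x))-x\|$, and call a continuous encoder $E$ *admissible* if $D_E<m$ on $K$. Suppose finitely many codes $z_i$ are safe on open sets $O_i$, and $\chi_i:X\to[0,1]$ are continuous with disjoint supports contained in the $O_i$. Then
$$E_0+\sum_i\chi_i\,(z_i-E_0)\quad\text{is admissible.}\tag{10}$$

Let $\mathcal M\subseteq C(X)$ be the vector space of functions $x\mapsto\mathbb EN(x)$, where $N$ is a random scalar network drawn from some bounded family.

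**Lemma 3.** *(i) The mean energy of a random auto-encoder from a bounded family lies in $\mathcal M$.*

*(ii) If $g\in\mathcal M$ and $\beta>0$, then $g=\mathbb EN$ for a random network $N$ from a bounded family with $\|N-g\|_\infty\le\beta$ almost surely.*

*(iii) For every admissible network $E$ and $\beta>0$, there is a network $c$ that vanishes on $K$ and satisfies $[D_E-m]^+\le c\le[D_E-m]^++\beta$ on $X$.*

*Proof.* (i) We have $\|v\|=c_d\,\mathbb E|e\cdot v|$, where $e$ is a uniform unit vector and $c_d$ is a constant. Apply this to the reconstruction residual.

(ii) Start with any representation of $g$. A bounded family is uniformly bounded and uniformly Lipschitz on $X$, so it splits into finitely many measurable parts of diameter at most $\beta$ in $C(X)$. For each part of probability $p_j>0$, draw $N_j$ from the conditional law. Each $N_j$ is within $\beta$ of its mean, so $N=\sum_jp_jN_j$ works.

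(iii) Decrease $\beta$ so that $D_E\le m-\beta$ on $K$. Take a network $A$ within $\beta/2$ of $D_E-m$ on $X$, and put $c=[A+\beta/2]^+$. ∎

We first realize a target approximately, and then remove the error exactly.

**Lemma 4.** *For every continuous $t:X\to(R_0,m)$ and $\alpha>0$, some $g\in\mathcal M$ with $\|g-t\|_\infty\le\alpha$ is realized by a mixture of finitely many ReLU auto-encoders with decoder $F$.*

*Proof.* We claim that $t$ lies in the closed convex hull in $C(X)$ of the functions $\min(D_E,m)$ with $E$ admissible. Let $\mu$ be a finite signed measure on $X$, and let $\beta>0$.

By Lemma 2 with $r=t(x_0)$ and compactness, there is a finite open cover $(O_i)$ of $X$, with codes $z_i$ safe on $O_i$, such that
$$\big|\,\|F(z_i)-x\|-t(x)\big|<\beta\quad\text{on }O_i.$$
By inner regularity, there are disjoint compact sets $C_i\subseteq O_i$ with $|\mu|(X\setminus\bigcup C_i)<\beta$. Use (10) with $\chi_i=1$ on $C_i$. The resulting encoder satisfies
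$$\int|\min(D_E,m)-t|\,d|\mu|\le\beta\big(|\mu|(X)+m\big).$$
So no $\mu$ strictly separates $t$ from the hull, and the Hahn–Banach theorem proves the claim.

Choose a finite convex combination close to $t$. Approximate each of its encoders by a network, closely enough to remain admissible. Each resulting encoder $E$ realizes $D_E-c\in\mathcal M$, with $c$ from Lemma 3(iii), and this function is arbitrarily close to $\min(D_E,m)$. The same convex combination of these functions gives $g$. ∎

**Lemma 5.** *There are $\eta>0$ and $\psi\in\mathcal M$ with the following property. If $u$ ranges over any bounded family of networks with $\|u\|_\infty\le\eta$, then all the functions $\psi+u$ are realized within one bounded family of auto-encoders with decoder $F$.*

*Proof.* We give a construction near one point $x_0\in X$ and then combine finitely many of them.

*A straight piece of the decoder.* Take a segment from Lemma 2. Along it, $F$ has finitely many affine pieces, and on one of them the distance from $x_0$ is larger at the end than at the start. The squared distance is a convex quadratic on that piece, so its derivative is positive near the end. We thus obtain a code $z$ on the segment, $v\in\mathbb R^k$, a unit vector $e\in\mathbb R^d$ and $L>0$ such that, with $p=F(z)$,
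$$F(z+\tau v)=p+\tau e\ \ (0\le\tau\le L),\qquad e\cdot(p-x_0)>0,\qquad\|p+Le-x_0\|<m.$$
Choose $r_0,r_1$ with $\|p-x_0\|<r_0<r_1<\|p+Le-x_0\|$.

By (10), some admissible $E$ equals $z$ near $x_0$. Approximate $E-z$ by a network within a small $\beta$ in each coordinate. Apply $y\mapsto[y-\beta]^+-[-y-\beta]^+$ to each coordinate and add $z$. This gives an admissible network $E_1$ that equals $z$ near $x_0$. Let $c$ be given by Lemma 3(iii) for $E_1$.

Choose $\delta>0$ so that every $x\in X$ with $\|x-x_0\|_\infty\le2\delta$ satisfies
$$E_1(x)=z,\quad e\cdot(p-x)>0,\quad\|p-x\|\le r_0,\quad r_1\le\|p+Le-x\|<m.\tag{11}$$

*Exact control near $x_0$.* Let $y(x)$ be the component of $p-x$ orthogonal to $e$. Take $T,\rho,a,b$ from Lemma 1 with $n=d$ and $B=r_1$. For $s\in[0,1]$ define
$$\chi(x)=\operatorname{clip}\big(2-\|x-x_0\|_\infty/\delta\big),\qquad\tau(x,s)=T(y(x),s)-e\cdot(p-x).$$
Let $D(x,s)$ be the energy at $x$ of the code
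$$E_1(x)+\min\big([\tau(x,s)]^+,\,L\chi(x)\big)\,v.$$
Where $\chi=0$, we have $D=D_{E_1}$. Where $\chi>0$, the decoded point lies on $[p,p+Le]$, so $D<m$ by (11). Therefore $D\le m$ on $K$, and $D-c\le\min(D,m)$ on $X$ with equality on $K$.

Now suppose $\chi(x)=1$. The function
$$f(\tau)=\|p+\tau e-x\|=\sqrt{(\tau+e\cdot(p-x))^2+\|y(x)\|^2}$$
is strictly increasing for $\tau\ge-e\cdot(p-x)$. This range contains $0$, $L$ and $\tau(x,s)$. By (11) and Lemma 1(i),
$$f(0)\le r_0\le f(\tau(x,s))=\rho(y(x),s)\le r_1\le f(L).$$
Hence $\tau(x,s)\in[0,L]$, so $D(x,s)=\rho(y(x),s)$ and $\mathbb ED(x,s)=a+bs$.

Put
$$\kappa(x)=\tfrac b2\big[1-\|x-x_0\|_\infty/\delta\big]^+,\qquad\psi_0=\mathbb ED(\cdot,\tfrac12)-c.$$
Then $\psi_0\in\mathcal M$ by Lemma 3(i). A network $u$ with $|u|\le\kappa$ vanishes wherever $\chi<1$. Substituting $s=\frac12+u(x)/b$ therefore gives a random auto-encoder that realizes $\psi_0+u$.

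*Covering $X$.* By compactness, finitely many such constructions $(\kappa_i,\psi_i)$, $1\le i\le I$, satisfy $\sum_i\kappa_i>0$ on $X$. Put
$$\eta=\frac1I\min_X\sum_i\kappa_i,\qquad\psi=\frac1I\sum_i\psi_i.$$
Given $u$ with $\|u\|_\infty\le\eta$, define $u_i$ recursively as the truncation of $Iu-\sum_{j<i}u_j$ to $[-\kappa_i,\kappa_i]$. Each step lowers the absolute value of the remainder by $\kappa_i$ or makes it zero. Hence $\sum_iu_i=Iu$.

Choose $i$ uniformly and realize $\psi_i+u_i$. The mixture realizes $\psi+u$. Its encoders are built from $u$ and fixed bounded families by a fixed number of network operations, so they form a bounded family. ∎

**Proof of Proposition 1.** Fix $R_0\in(w_k(K),R_1)$, and take $\eta,\psi$ from Lemma 5. Choose $\theta\in(0,1)$ so small that $(t-\theta\psi)/(1-\theta)$ takes values in $(R_0,m)$ for every $t\in\mathcal T$. Choose a finite $\theta\eta/3$-net $t_1,\dots,t_J\in\mathcal T$ in the uniform norm.

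By Lemma 4, a finite mixture realizes some $g_j\in\mathcal M$ within $\theta\eta/3$ of $(t_j-\theta\psi)/(1-\theta)$. The rescaled error
$$f_j=\frac{t_j-\theta\psi-(1-\theta)g_j}{\theta}$$
lies in $\mathcal M$ and has norm at most $\eta/3$. By Lemma 3(ii), $f_j=\mathbb EN_j$, where $N_j$ is drawn from a bounded family and $\|N_j\|_\infty\le2\eta/3$.

Given $t\in\mathcal T$, choose $j$ with $\|t-t_j\|_\infty\le\theta\eta/3$, and put
$$u=N_j+(t-t_j)/\theta.$$
Then $\|u\|_\infty\le\eta$, and $u$ lies in a bounded family that does not depend on $t$.

With probability $1-\theta$, play the mixture realizing $g_j$. With probability $\theta$, draw $N_j$ and realize $\psi+u$ by Lemma 5. This strategy realizes
$$(1-\theta)g_j+\theta\psi+\theta f_j+t-t_j=t.$$
All the auto-encoders used have code size $k$ and lie in one bounded family, hence in one architecture. ∎

**Proof of Theorem 2.** A game with compact metric strategy spaces and continuous payoffs has a mixed Nash equilibrium (Glicksberg, 1952). Apply this with the generator choosing a point of $X$ and the discriminator choosing its weights. This gives an equilibrium for every $P$.

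For $p\in C(K)$, define
$$\Phi(p)=\min_{D\in\mathcal D}\int[D-m]^+p\,d\pi.$$
This function is concave and Lipschitz. A continuous concave function on a separable Banach space is Gâteaux differentiable on a dense $G_\delta$ set (Mazur, 1933). Let $p>0$ be a point of differentiability.

If $D$ attains the minimum at $p$, then
$$\Phi(p+sf)\le\Phi(p)+s\int[D-m]^+f\,d\pi\qquad\text{for all }s\in\mathbb R,\ f\in C(K).$$
So the last integral is the derivative of $\Phi$ in the direction $f$. Since $\pi$ has support $K$, all minimizers share the same continuous function $h=[D-m]^+$ on $K$. It is not identically zero, because $\max_KD\ge w_k(K)>m$.

Suppose $(P,\nu)$ is an equilibrium for the data $P=p\pi/\int p\,d\pi$. By (5), $\nu$ is concentrated on the minimizers. By (2), the continuous function $\bar D$ equals its minimum $\gamma$ throughout $K$.

At a point where $h>0$, we have $\bar D=m+h$, so $\gamma>m$. At a point where $h=0$ we would have $\bar D\le m$, so there is no such point. Consequently,
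$$\nu\text{-almost every }D\text{ equals }\gamma\text{ on all of }K,\quad\text{and }\gamma\ge w_k(K).\tag{12}$$
Since $w_k(K)>0$, we have $k<d$. If $K$ has non-empty interior, (12) contradicts (6). This proves the statement about generic data.

For arbitrary $K$ there are two cases. First suppose $D(x_0)\le m$ for some $D\in\mathcal D$ and $x_0\in K$. The open set
$$\Big\{p>0:\ \Phi(p)<(w_k(K)-m)\int p\,d\pi\Big\}$$
is non-empty, as one sees by concentrating $p$ near $x_0$. It therefore contains a point of differentiability. There (12) is impossible, since it would give $\Phi(p)=(\gamma-m)\int p\,d\pi$. For these data, every equilibrium has $Q\ne P$.

Otherwise $D>m$ on $K$ for all $D\in\mathcal D$. Take $P=\pi$, which is not a point mass because $w_k(K)>0$, and take any equilibrium $(Q,\nu)$. If $Q\neq P$ we are done. If $Q=P$, then some $x\in K$ minimizes $\bar D$ over $X$, and $V(\delta_x,D)=PD=V(P,D)$ for every $D\in\mathcal D$. So $(\delta_x,\nu)$ is an equilibrium whose generator differs from $P$. ∎

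## B Appendix: Small margins and mode dropping

Zhao et al. suggest starting the search for $m$ at the loss of an auto-encoder trained alone. A margin below the best such loss can force the generator to omit a definite fraction of the data.

**Proposition 2.** *Let $\mathcal D$ be an architecture whose energies are at most $M$ on $K$, and suppose $D_0(x_0)=0$ for some $D_0\in\mathcal D$ and $x_0\in K$. Let $P_0$ be a distribution on $K$ with $r=\min_{D\in\mathcal D}P_0D>m$. Put $\beta=(r-m)/(2M)$ and $P=(1-\beta)\delta_{x_0}+\beta P_0$. At every Nash equilibrium there is a set $S$ with $Q(S)=0$ and $P(S)\ge\beta^2$.*

*Proof.* Let $\gamma=\min_X\bar D$ and $S=\{\bar D>\gamma\}$. By (2), $Q(S)=0$. By (1),
$$\gamma\le P\bar D\le V(Q,\nu)\le V(Q,D_0)\le\beta M+m=\frac{r+m}2.$$
Also $r\le P_0\bar D\le\gamma+MP_0(S)$. Hence $P_0(S)\ge\beta$, and so $P(S)\ge\beta^2$. ∎
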